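# Exponential Optimality of Standing Orders for Dynamic Pricing and Replenishment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a seller of several products who revises prices every period and replenishes with a lead time $L$ and a fixed cost. Demand is Poisson with price-dependent rates, and unmet demand is lost. We characterize optimal replenishment when the market size $n$ is large. Let $K$ be the optimal time between deliveries in the deterministic model. A *standing order* delivers the same quantities every $K$ periods and leaves all reaction to the prices. The best standing order loses $\Theta(1)$ per period when $L=0$. It loses $O(1/n)$ when $1\le L\le K$, which is tight under a mild condition. Once $L>K$, the loss is exponentially small in $n$, uniformly in $L$, unless two order quantities are nearly tied. Near-ties occur only for a small set of unit costs. Away from them, every optimal policy itself follows the standing order in all but an exponentially small fraction of periods. By contrast, delaying the prices by one period costs at least order $\sqrt n$.

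## 1. Introduction

Joint pricing and replenishment is the problem of a seller who controls the outflow of stock through prices and the inflow through orders. The two decisions run at different speeds. Prices can change daily, whereas orders are placed less often and arrive after a lead time.

Zheng, Li, Jiang and Peng (2024) formulate this problem with Poisson demand and lost sales, and also consider fixed ordering costs and related products. They show that the one-period profit is not jointly concave and that backward induction is prohibitively expensive. They therefore train two reinforcement learning agents, one for prices and one for orders. Their work leaves open what an optimal policy looks like and what each agent needs to observe.

Existing theory does not settle these questions, for three reasons. (i) The classical optimality results assume zero lead time and rely on concavity. (ii) With lost sales and a lead time, the state contains every outstanding order. (iii) The optimality guarantees for constant orders require the lead time to grow.

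We keep the lead time fixed and let the market size $n$ grow. In this regime optimal pricing erases the system's memory very quickly. The last price of a replenishment cycle clears the stock up to a random remainder of order $\sqrt n$. An extra unit on hand is absorbed by a small price cut, and changes the law of this remainder by only $O(n^{-1/2})$ in Wasserstein distance.

Hence a typical demand shock, of size $\sqrt n$, has an effect of order $1$ after one clearance and of order $n^{-1/2}$ after two. An order placed before two clearances therefore has reason to move by only a small fraction of a unit. Orders are integers, so it does not move at all.

We turn this observation into three results.

(i) We find how much the best standing order loses against the optimal policy (Theorems 1 and 2). The optimal profit per period is of order $n$.

| Lead time | Loss per period |
|---|---|
| $L=0$ | $\Theta(1)$ |
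| $1\le L\le K$ | $O(1/n)$, and $\Theta(1/n)$ under a mild condition |
| $L>K$ | $O(n^{-3/2})$ always, and $e^{-\Theta(n)}$ away from ties |

The last row is the case in which orders overlap. Thus the pipeline becomes irrelevant exactly where it starts to enlarge the state space.

(ii) We characterize optimal policies for $L>K$ (Theorem 1). Away from ties, and up to exponentially small errors, they order fixed quantities at fixed intervals. Their prices depend only on the stock on hand and the time since the last delivery. This holds for any fixed number of products, with cross-price effects and a joint fixed cost.

(iii) We show that feedback in pricing cannot be dropped. Posting prices one period ahead loses at least order $\sqrt n$ (Theorem 3).

## 2. Literature Review

We review structural results first, then constant-order policies, and then the methods related to ours.

### 2.1 Joint Dynamic Pricing and Inventory Control

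For backlogged demand and zero lead time, Federgruen and Heching (1999) establish the optimality of base-stock list-price policies. Chen and Simchi-Levi (2004) treat fixed costs and $(s,S,p)$ policies. With lead times and backlogging, Pang, Chen and Feng (2012) obtain monotonicity properties, and Bernstein, Li and Shang (2016) propose a heuristic. Feng, Luo and Shanthikumar (2020) address the failure of concavity under lost sales. Schulte and Sachs (2020) study the one-period Poisson problem.

### 2.2 Constant Orders under Lead Times

Without pricing, Goldberg et al. (2016) prove that constant orders are asymptotically optimal in lost-sales systems as $L\to\infty$. Xin and Goldberg (2016) show that the gap decays exponentially in $L$.

The closest work is that of Chen, Stolyar and Xin (2024). They propose constant-order dynamic pricing policies and prove their asymptotic optimality as $L\to\infty$. Our standing orders are their policies, with one delivery every $K$ periods. Bai et al. (2023) extend the long-lead-time principle to general Markov decision processes with a delayed control. The idea that a delayed decision gains little from the current state comes from these papers. What is new here is a threshold at a fixed lead time, and a description of the optimal decisions themselves.

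### 2.3 Large Markets and Two Timescales

Large-market analysis of pricing goes back to Gallego and van Ryzin (1994). Jasin (2014) corrects demand shocks through small price changes. Wang and Wang (2022) sharpen such guarantees by comparing with the dynamic program instead of the fluid bound, as we also must. Lei et al. (2024) study pricing and replenishment of stores from a warehouse that is stocked once, with Poisson demand and lost sales.

Ling, Jiang and Xin (2026) combine fast fulfillment decisions with base-stock and constant-order replenishment, and compare these policy classes. Cho et al. (2026) prove convergence rates for two-timescale policy learning. Exponentially small gaps under a nondegeneracy condition are known for restless bandits (Gast, Gaujal and Yan 2023). Our treatment of ties is the winner-gap argument of Beier and Vöcking (2006).

## 3. Dynamic Pricing and Replenishment in a Large Market

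This section formulates the model, solves the pricing problem within one cycle, and relates that solution to the multi-period problem. Omitted proofs are in Appendix A.

### 3.1 Markov Decision Process Formulation

There are $m$ products. We write $|\cdot|$ for the $\ell^1$ norm and $\mathbf e_l$ for the unit vectors. The operations $x^+$, $\wedge$ and $\lfloor\cdot\rfloor$ act componentwise.

Prices lie in a compact set $\mathcal P\subset\mathbb R_+^m$. The demand map $\lambda:\mathcal P\to\mathbb R_+^m$ is continuous and one-to-one, with image $U$ and inverse $p(\cdot)$.

In period $t$ a delivery $q_t\in\mathbb Z_+^m$ arrives. The seller then chooses prices $p_t$, or equivalently $u_t=\lambda(p_t)$. Given the past, the demand $d_t$ has independent Poisson components with mean vector $nu_t$. Starting from $I_0=0$, the stock on hand, sales, ending inventory and profit are

$$
\begin{gathered}
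x_t=I_{t-1}+q_t,\qquad S_t=x_t\wedge d_t,\qquad I_t=(x_t-d_t)^+,\\
r_t=p_t\cdot S_t-h\cdot I_t-b\cdot(d_t-S_t)-c\cdot q_t-nf\,1_{\{q_t\ne0\}}.
\end{gathered}\tag{1}
$$

Here $h,c>0$ and $b\ge0$ componentwise, and $f\ge0$. Nonzero deliveries must be at least $K_0\ge1$ periods apart. Replenishment can thus be slower than pricing because of a constraint or because of its cost.

Let $\mathcal F_t$ be generated by $d_1,\dots,d_{t-1}$ and independent randomization. A policy has lead time $L\ge0$ if $p_t$ is $\mathcal F_t$-measurable, $q_t$ is $\mathcal F_{t-L}$-measurable, and $q_t=0$ for $t\le L$. Its value is
$$J(\pi)=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t\le T}r_t.$$
The supremum $J_L^*$ over these policies is nonincreasing in $L$.

Throughout, $n$ is large. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They never depend on $n$, $L$, $T$ or the policy. The noise $N_t=|d_t-nu_t|$ satisfies

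$$\mathbb E[N_t^2\mid\mathcal F_t]\le Cn,\qquad \mathbb E[e^{\theta N_t}\mid\mathcal F_t]\le2^me^{C\theta^2n}\quad(0\le\theta\le1).\tag{2}$$

### 3.2 Deterministic Problem and Standing Orders

The deterministic problem is lot sizing with pricing, as in Thomas (1970). A unit sold in the $j$th period of a cycle earns the margin $\mu_j(u)=p(u)-c-(j-1)h$. Define

$$R(u)=(p(u)-c)\cdot u,\qquad \rho_j=\max_{u\in U}\mu_j(u)^+\cdot u,\qquad \gamma_k=\frac{\rho_1+\dots+\rho_k-f}{k}.$$

**Assumption 1.**
(i) The sequence $\gamma_k$ has a unique maximizer $K$ over $k\ge K_0$, and $\gamma:=\gamma_K>0$.
(ii) For each $j\le K$, the maximum $\rho_j$ is attained at a unique point $\bar u_j$, which is interior to $U$. The margins $\mu_j(\bar u_j)$ are positive, $p(\cdot)$ is smooth near $\bar u_j$, and $\nabla^2R(\bar u_j)$ is negative definite.

It follows that $\nabla R(\bar u_j)=(j-1)h$. We write $\bar x_j=\bar u_j+\dots+\bar u_K$ for the deterministic stock per unit of market size.

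**Remark 1.** Take one product with linear, exponential or logit demand, $f=0$ and $K_0=1$. Then Assumption 1 only says that the monopoly price is interior to the price range, and $K=1$. The exponential bound below then applies to every lead time $L\ge2$.

The *standing order* $Q\in\mathbb Z_+^m$ delivers $Q$ every $K$ periods. Let $J(Q)$ be the supremum of its value over pricing policies. This value does not depend on $L$, and the corresponding dynamic program has no pipeline in its state. Since $J(Q)\le Cn-c\cdot Q/K$, a best standing order $Q_n$ exists. Define

$$\mathrm{Gap}_L(n)=J_L^*-J(Q_n),\qquad \eta_n=n\Big(J(Q_n)-\max_{Q\ne Q_n}J(Q)\Big).\tag{3}$$

The number $\eta_n$ measures the distance from a tie. Lemma 5 will show that it is bounded. The next result shows that it is rarely small.

**Proposition 1.** *Let $c$ range over a compact box in $(0,\infty)^m$ on which Assumption 1 holds with the same $K$. For large $n$ and all $\epsilon>0$, the set $\{c:\eta_n<\epsilon\}$ has Lebesgue measure at most $C\epsilon$. For almost every $c$, the integers $n$ with $\eta_n\ge(\log n)^{-2}$ have density one.*

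Assumption 1 is in force from now on.

### 3.3 Theoretical Analysis for the Single-cycle Problem

The main regularity property concerns the leftover stock. Its law changes very little when stock and mean demand move together. Let $Z$ be standard normal with distribution function $\Phi$, and put $\Lambda_l(s,z)=\mathbb E(z_l-\sqrt{s_l}\,Z)^+$.

**Lemma 1.** *Let $(s,z)$ range over a compact box in $(0,\infty)^m\times\mathbb R^m$. For large $n$ there is a linear map $\Pi$, from functions on $\mathbb Z_+^m$ to smooth functions of $(s,z)$, with the following properties.*

*(a) $\Pi1=1$. If $ns\in\mathbb Z^m$, then $\Pi\phi(s,z)=\mathbb E\phi((ns-d)^+)$, where $d\sim\mathrm{Pois}(ns-\sqrt n z)$.*

*(b) If $|\phi(k)|\le|k|+|k|^2/\sqrt n$ for all $k$, then $\|\Pi\phi\|_{C^3}\le C\sqrt n$.*

*(c) For $\phi(k)=k_l$, we have $n^{-1/2}\Pi\phi\to\Lambda_l$ in $C^2$.*

The last period of a cycle is a newsvendor problem in which the price sets the safety stock. Put $\beta(u)=p(u)-c+b$. For $s$ near $\bar u_K$, the limiting safety stock and mean leftover, in units of $\sqrt n$, are

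$$z_l^*(s)=\sqrt{s_l}\,\Phi^{-1}\!\Big(\frac{\beta_l(s)-\partial_lR(s)}{\beta_l(s)+h_l}\Big),\qquad \ell(s)=\Lambda(s,z^*(s)).\tag{4}$$

The fraction lies in $(0,1)$, because at $\bar u_K$ we have $\beta-\nabla R=\mu_K+b>0$ and $\nabla R+h=Kh>0$.

We now define a local model of one cycle. It charges $c$ at the time of sale and ignores stock-outs before the last period. Its transitions are $\tau_j(x,d)=x-d$ for $j<K$ and $\tau_K(x,d)=(x-d)^+$. Its profits are
$$g_j(x,u,d)=(p(u)-c)\cdot d-h\cdot\tau_j(x,d)-1_{\{j=K\}}\,\beta(u)\cdot(d-x)^+.$$

**Proposition 2.** *There are boxes $\mathcal X_j,\mathcal U_j$ centered at $\bar x_j,\bar u_j$, smooth maps $\hat u_j$, a negative definite matrix $H$ and a number $\delta_0>0$ with the following property. Fix $C_0$, let $Q\in\mathbb Z_+^m$ satisfy $|Q-n\bar x_1|\le C_0\sqrt n$, and write $[k]=k\wedge\lfloor\delta_0n\rfloor$. For large $n$ there are $C$-Lipschitz functions $V_1,\dots,V_K$ on $\mathbb R^m$ and rules $u_j^*:n\mathcal X_j\to\mathcal U_j$ such that (a)–(c) hold with*
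$$V_{K+1}(k)=v(k):=V_1(Q+[k])-V_1(Q).$$

*(a) For integer $x\in n\mathcal X_j$, $u\in\mathcal U_j$ and $d\sim\mathrm{Pois}(nu)$, let*
$$\mathrm{Reg}=V_j(x)-\mathbb E[g_j(x,u,d)+V_{j+1}(\tau_j(x,d))],\qquad \varepsilon=n|u-u_j^*(x)|.$$
*Then $\mathrm{Reg}=0$ when $\varepsilon=0$, and*
$$\mathrm{Reg}\ge\kappa\varepsilon^2/n\ \text{ for all }j,\qquad \mathrm{Reg}\ge\kappa\min\{\varepsilon^2/\sqrt n,\ \varepsilon\}\ \text{ for }j=K.\tag{5}$$

*(b) We have $u_j^*(ns)=\hat u_j(s)+O(n^{-1/2})$ in $C^1(\mathcal X_j)$, with $\hat u_j(\bar x_j)=\bar u_j$. For $j<K$, the matrix $\mathrm{Id}-D\hat u_j(\bar x_j)$ is invertible. Moreover $u_K^*(ns)=s-z_n(s)/\sqrt n$, where $z_n\to z^*$ in $C^1$.*

*(c) The number $G:=V_1(Q)-nf$ equals $nK\gamma+O(\sqrt n)$. For $x\in n\mathcal X_1$,*
$$|\nabla V_1(Q)|\le\frac C{\sqrt n},\qquad n\nabla^2V_1(x)=H+O\Big(\frac{|x-Q|+\sqrt n}{n}\Big)\preceq-\kappa\,\mathrm{Id}.\tag{6}$$
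*Also, $Q+a+[k]\in n\mathcal X_1$ whenever $|a|\le\delta_0n$ and $k\in\mathbb Z_+^m$.*

By (6), optimizing the prices restores strong concavity in the stock near $Q$, although the profit is not jointly concave in price and stock.

Let $\hat x$ be the integer point of $n\mathcal X_j$ nearest to $x\in\mathbb Z^m$. Define
$$P_j\phi(x)=\mathbb E\phi(\tau_j(\hat x,d)),\qquad d\sim\mathrm{Pois}(nu_j^*(\hat x)).$$
The next lemma is the loss of memory described in the introduction.

**Lemma 2.** *We have $\operatorname{Lip}P_j\phi\le C\operatorname{Lip}\phi$ for all $j$, and $\operatorname{Lip}P_K\phi\le Cn^{-1/2}\operatorname{Lip}\phi$. Replacing $u_j^*(\hat x)$ by $u$ changes $P_j\phi(x)$ by at most $n|u-u_j^*(\hat x)|\operatorname{Lip}\phi$.*

*Proof.* Poisson vectors with means $nu$ and $nu'$ can be coupled at expected distance $n|u-u'|$. This gives the last claim and, with Proposition 2(b), the first. At integer points of $n\mathcal X_K$ we have $P_K\phi(ns)=\Pi\phi(s,z_n(s))$. By Lemma 1(b), applied to $\phi-\phi(0)$, the gradient of this function in $s$ is $O(\sqrt n\operatorname{Lip}\phi)$. Dividing by $n$ gives the second claim. ∎

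### 3.4 Properties of the Multi-period Problem

Fix $Q$ as in Proposition 2 and consider an arbitrary policy. A *cycle* runs from a nonzero delivery to the period before the next one. Its periods have *ages* $1,2,\dots$. Cycle $i$ starts in period $t_i$ with leftover $X_i=I_{t_i-1}$ and delivery $Q+a_i$. Its stock at age $K$ is $Y_i$. We put $\bar y=\lfloor n\bar x_K\rfloor$.

Fix a sufficiently small $\delta>0$. Constants that multiply a power of $\delta$ never depend on $\delta$. A cycle is *regular* if it has length $K$, its final inventory has norm at most $\delta^2n$, and at each age $j$
$$|u_t-\bar u_j|\le\delta,\qquad |d_t-S_t|\le\delta^2n,\qquad N_t\le\delta^3n.$$
A cycle is *good* if it and its three predecessors are regular.

Given a horizon $T$, the cycle containing period $T$ counts as irregular. Let $T_{\rm irr}$ be the number of periods up to $T$ that lie outside regular cycles. At most $4T_{\rm irr}+3$ cycles are not good, and at least $T/K-C(T_{\rm irr}+1)$ are good.

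Stock equals the final inventory plus the remaining sales of the cycle. In a regular cycle this gives $|x_t-n\bar x_j|\le C\delta n$, so there is no stock-out before age $K$. Therefore $\mathrm{Reg}_t$ and $\varepsilon_t$ are defined by Proposition 2(a), and $\varepsilon_t\le C\delta n$. Sums of $\mathrm{Reg}_t$ will always run over the periods of regular cycles.

If cycles $i-1$ and $i$ are regular, then $|a_i|\le C\delta n$. Applying Proposition 2(b) period by period also gives

$$
\begin{aligned}
|X_i|&\le C\sqrt n+N_{t_i-1}+\varepsilon_{t_i-1},\\
|Y_i-\bar y|&\le C\Big(\sqrt n+|a_i|+\sum_{t=t_i-1}^{t_i+K-2}(N_t+\varepsilon_t)\Big).
\end{aligned}\tag{7}
$$

For $|a|\le\delta_0n$, the advantage of receiving $Q+a$ instead of $Q$ when the leftover is $k$ is
$$A(k,a)=V_1(Q+a+[k])-V_1(Q+[k]).$$
We write $\mathrm{Err}$ for any quantity bounded above by $C\delta^3n\,\mathbb ET_{\rm irr}+CTe^{-\kappa n}+o(T)$, where $T\to\infty$ with $n$ fixed.

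**Lemma 3.** *(a) Let $\xi_t=\psi_t(d_t)-\mathbb E[\psi_t(d_t)\mid\mathcal F_t]$, where $\psi_t$ is an $\mathcal F_t$-measurable $C$-Lipschitz function. Suppose that a random set $\mathcal T\subset\{1,\dots,T\}$ omits at most $C(T_{\rm irr}+1)$ of the periods $t\le T$ with $\psi_t\not\equiv0$. Then $\mathbb E\sum_{t\in\mathcal T}\xi_t\le\mathrm{Err}$.*

*(b) Every policy satisfies*
$$\mathbb E\sum_{t\le T}r_t\le\frac{TG}K+\mathbb E\Big[\sum_{i\text{ good}}A(X_i,a_i)-\sum_t\mathrm{Reg}_t-\kappa\delta^2nT_{\rm irr}\Big]+\mathrm{Err}.\tag{8}$$

For small $\delta$, the last term in the bracket absorbs the first term of $\mathrm{Err}$. The next lemma is a converse to (8).

**Lemma 4.** *Let deliveries $Q+a_i$, with $|a_i|\le\sqrt n$, arrive every $K$ periods according to any admissible ordering rule. There is a pricing policy with the following properties.*

*(a) Each cycle is regular and has $\varepsilon_t=0$ throughout, with probability at least $1-Ce^{-\kappa n}$.*

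*(b) $KJ(\pi)\ge G+\liminf_{M\to\infty}\frac1M\sum_{i\le M}\mathbb EA(X_i,a_i)-Ce^{-\kappa n}$.*

**Proposition 3.** *For every $L\ge0$, every policy satisfies*
$$\mathbb E\sum_{t\le T}r_t\le T\Big(\frac GK+C\Big)-\mathbb E\Big[\frac\kappa n\sum_{i\text{ good}}|a_i|^2+\frac12\sum_t\mathrm{Reg}_t+\kappa\delta^2nT_{\rm irr}\Big]+o(T).\tag{9}$$
*Moreover $|Q_n-n\bar x_1|\le C\sqrt n$, so we may take $Q=Q_n$. With this choice, $|KJ(Q_n)-G|\le Ce^{-\kappa n}$.*

From now on $Q=Q_n$. We forecast the advantage of a deviation $a$ from successively earlier periods:
$$\phi^a_{K+1}=A(\cdot,a),\qquad \phi_j^a=P_j\phi^a_{j+1}\ \ (j=K,\dots,1),\qquad \phi_0^a=P_K[\phi_1^a(Q+\cdot)].$$
By (6) and Lemma 2,

$$\operatorname{Lip}\phi^a_{K+1}\le\frac{C|a|}n,\qquad \operatorname{Lip}\phi_j^a\le\frac{C|a|}{n^{3/2}}\ \ (1\le j\le K),\qquad \operatorname{Lip}\phi_0^a\le\frac{C|a|}{n^2}.\tag{10}$$

Let $\bar A(a)=\phi_0^a(\bar y)$ be the forecast from the reference state.

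**Lemma 5.** *We have $\eta_n\le C$, and $|\bar A(a)|\le C/n$ when $|a|=1$. For $|a|\le\delta_0n$,*
$$\bar A(a)\le\frac{C|a|-\kappa|a|^2}n,\qquad |\phi_K^a(x)-\bar A(a)|\le\frac{C|a|\,(|x-\bar y|+\sqrt n)}{n^{3/2}}.\tag{11}$$
*For each fixed $M$ and each integer vector $a$ with $0<|a|\le M$,*
$$\bar A(a)\le-\eta_n/n+C_Mn^{-3/2}.\tag{12}$$

## 4. Optimality of Standing Orders

We now compare the best standing order with arbitrary policies.

### 4.1 Lead Times Longer than One Cycle

**Theorem 1.** *Under Assumption 1 there are constants $C,\kappa,n_0$ such that the following holds for all $n\ge n_0$ and all $L>K$.*

*(i) The gap satisfies*
$$e^{-CLn}\le\mathrm{Gap}_L(n)\le Cn^{-3/2}e^{-\kappa\eta_n^2n}.$$

*(ii) Let $\pi$ be any policy with $J(\pi)\ge J(Q_n)$, for example an optimal policy. The long-run expected fraction of periods outside cycles of length $K$ with delivery exactly $Q_n$ is at most $Ce^{-\kappa\eta_n^2n}$. The same bound holds for the long-run average of $\mathbb E|p_t-p(u_j^*(x_t))|^2$, where $j$ is the age of period $t$.*

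In (ii), long-run averages are upper limits, and the rules $u_j^*$ take arbitrary values in $U$ wherever they have not been defined.

*Proof.* The lower bound in (i) is proved in Appendix A. For the other claims we bound the sum of advantages in (8). Consider a good cycle $i$. Its deviations $a_i,a_{i-1},a_{i-2}$ have norm at most $C\delta n$.

*Step 1: move back $K+1$ periods.* Let $t$ be the period of age $j$ in cycle $i-1$. By Lemma 2,

$$\phi_{j+1}^{a_i}(\tau_j(x_t,d_t))\le\phi_j^{a_i}(x_t)+\varepsilon_t\operatorname{Lip}\phi^{a_i}_{j+1}+\xi,\tag{13}$$

where $\xi$ is the left side minus its mean over $d_t$. Applying (13) for $j=K,\dots,1$ leads from $A(X_i,a_i)$ to $\phi_1^{a_i}(Q+a_{i-1}+X_{i-1})$. By (10), deleting $a_{i-1}$ from the argument costs at most $Cn^{-3/2}|a_i||a_{i-1}|$. One more step of the form (13), in period $t_i-K-1$, leads to
$$\phi_0^{a_i}(Y_{i-2})\le\bar A(a_i)+Cn^{-2}|a_i||Y_{i-2}-\bar y|.$$

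To handle the terms $\xi$, fix a lag $l\in\{1,\dots,K+1\}$. The function of $d_t$ that is centered at this lag is determined by $x_t$ and $q_{t+l}$. Use it as $\psi_t$ whenever $q_{t+l}\ne0$ and $|q_{t+l}-Q|\le\delta_0n$, and set $\psi_t=0$ otherwise. Because $L>K$, this function is $\mathcal F_t$-measurable. All but $C(T_{\rm irr}+1)$ of these deliveries start good cycles. Lemma 3(a) therefore bounds the expected sum of the terms $\xi$ over good cycles by $\mathrm{Err}$.

*Step 2: pay for the price errors.* For $t=t_i-1$,

$$\frac{C|a_i|\varepsilon_t}{n}\le\frac14\mathrm{Reg}_t+Cn^{-3/2}|a_i|^2.\tag{14}$$

If $\varepsilon_t\le\sqrt n$, this follows from (5) and the arithmetic-geometric mean inequality. Otherwise $\mathrm{Reg}_t\ge\kappa\varepsilon_t$, and it follows from $|a_i|/n\le C\delta$.

Bound $|Y_{i-2}-\bar y|$ by (7). Each remaining price error then contributes at most
$$Cn^{-3/2}|a_i|\varepsilon_t\le Cn^{-1/2}\mathrm{Reg}_t+Cn^{-3/2}|a_i|^2.$$
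Each period appears once in (14) and a bounded number of times in these smaller terms.

The products $|a_i||a_{i-1}|$ and $|a_i||a_{i-2}|$ are bounded by sums of squares. A predecessor that is not good contributes $O(\sqrt n)$, which belongs to $\mathrm{Err}$. Altogether,

$$\mathbb E\sum_{i\text{ good}}A(X_i,a_i)\le\frac12\mathbb E\sum_t\mathrm{Reg}_t+\mathbb E\sum_{i\text{ good}}\Gamma_i+\mathrm{Err},$$
where
$$\Gamma_i=\bar A(a_i)+Cn^{-3/2}|a_i|^2+Cn^{-2}|a_i|\sum_{t=t_i-2K-1}^{t_i-1}N_t.$$

*Step 3: use integrality.* The periods in the last sum lie in regular cycles, so $N_t\le n$. By (11) there is a constant $M$ such that $\Gamma_i\le-1/n$ when $|a_i|>M$. When $0<|a_i|\le M$, inequality (12) gives $\Gamma_i\le(\omega_{t_i}-\eta_n)/n$, where
$$\omega_t=\frac Cn\Big(\sqrt n+\sum_{t'=t-2K-1}^{t-1}N_{t'}\Big).$$
When $a_i=0$, we have $\Gamma_i=0$. Since $\eta_n\le C$, in all three cases
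$$n\Gamma_i\le(\omega_{t_i}-\eta_n/2)^+-\kappa\eta_n1_{\{a_i\ne0\}}.$$

For each deterministic $t$,

$$\mathbb E(\omega_t-\eta_n/2)^+\le Cn^{-1/2}e^{-\kappa\eta_n^2n}.\tag{15}$$

If $\eta_n\le n^{-1/2}$, this follows from $\mathbb E\omega_t\le Cn^{-1/2}$. Otherwise use $y^+\le e^{\theta y}/\theta$ with $\theta=\sigma\eta_nn$ and a small constant $\sigma$. By (2), the left side of (15) is at most
$$\frac{C}{\sigma\eta_nn}\exp\Big(C\sigma\eta_n\sqrt n+C\sigma^2\eta_n^2n-\frac{\sigma\eta_n^2n}2\Big),$$
which gives (15).

Sum (15) over all $t\le T$ and substitute into (8). With Proposition 3, and absorbing $e^{-\kappa n}$ by means of $\eta_n\le C$, we obtain

$$
\begin{aligned}
\frac1T\mathbb E\sum_{t\le T}r_t\le{}&J(Q_n)+Cn^{-3/2}e^{-\kappa\eta_n^2n}+o(1)\\
&-\frac\kappa T\,\mathbb E\Big[\frac{\eta_n}n\#\{i\text{ good}:a_i\ne0\}+\sum_t\mathrm{Reg}_t+nT_{\rm irr}\Big].
\end{aligned}
$$

This proves the upper bound in (i).

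If $J(\pi)\ge J(Q_n)$, the upper limit of the subtracted term is at most $Cn^{-3/2}e^{-\kappa\eta_n^2n}$. At most $K\#\{i\text{ good}:a_i\ne0\}+C(T_{\rm irr}+1)$ periods lie outside cycles of length $K$ with delivery $Q_n$. This proves the first claim of (ii) when $\eta_n\ge n^{-1/2}$, and the claim is trivial otherwise.

In regular cycles, $|p_t-p(u_j^*(x_t))|^2\le C\varepsilon_t^2/n^2\le C\,\mathrm{Reg}_t/n$. Prices are bounded in the other periods, so the second claim follows. ∎

**Remark 2.** By Proposition 1, for almost every cost vector there is a set of integers $n$ of density one along which
$$\sup_{L>K}\mathrm{Gap}_L(n)\le\exp(-n/\log^5n).$$
When $L$ is fixed and $\eta_n$ is bounded away from zero, the gap is $e^{-\Theta(n)}$.

### 4.2 Shorter Lead Times

The threshold in Theorem 1 cannot be lowered. Recall the mean leftover $\ell$ from (4).

**Theorem 2.** *Under Assumption 1, the following holds for large $n$.*

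*(i) $\kappa\le\mathrm{Gap}_0(n)\le C$.*

*(ii) For $1\le L\le K$, we have $\mathrm{Gap}_L(n)\le C/n$. If the Jacobian $D\ell(\bar u_K)$ is not the zero matrix, then also $\mathrm{Gap}_L(n)\ge\kappa/n$.*

**Remark 3.** The condition in (ii) holds for one product with decreasing log-concave demand, which includes the three families in Remark 1. In that case the fraction in (4) is $(b-sp'(s))/(p(s)-c+b+h)$. Its numerator is nondecreasing in $s$ and its denominator is decreasing. Thus $\ell(s)$ is $\sqrt s$ times a positive nondecreasing function, and $\ell'>0$.

### 4.3 Delayed Prices

By Theorem 2, even an infinite delay in ordering costs only $O(1)$ per period. A delay of one period in pricing costs far more.

**Theorem 3.** *Under Assumption 1, let $L\ge1$ and let $n$ be large. Every policy in which $p_t$ is $\mathcal F_{t-1}$-measurable satisfies $J(\pi)\le J(Q_n)-\kappa\sqrt n$.*

## 5. Conclusion

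In a large market, pricing and replenishment need very different information. Prices must respond to the current stock. Once the lead time exceeds one cycle, and away from ties, orders gain only an exponentially small amount from observing anything. The pipeline can then be removed from the state, and the slow agent in a fast-slow design reduces to one integer vector and one cycle length.

The results are asymptotic, and we have not computed the constants. We assume a known, stationary demand map. In particular, competitor prices and reference prices are held fixed, as in the single-period analysis of Zheng et al. (2024). Persistent market states carry information that a clearance price does not erase, so the theorems do not cover them. How much of the pipeline matters in that setting remains open.

## Appendix A. Proofs of Theoretical Results

### Proof of Proposition 1

No other proof uses this proposition, so we may use Lemma 4 here. For fixed $Q$, the value $J(Q)$ is affine in $c$ with gradient $-Q/K$. By Lemma 4, $\max_QJ(Q)>0$ at the top corner of the box for large $n$. Hence this holds on the whole box, and $|Q_n|\le Cn$ there.

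Fix all coordinates of $c$ except $c_l$. Then $\max_QJ(Q)$ is convex and piecewise linear in $c_l$. Its slopes are multiples of $1/K$, so it has at most $Cn$ kinks.

Suppose $\eta_n<\epsilon$. A second-best order differs from $Q_n$ in some coordinate $l$. Moving $c_l$ by $K\epsilon/n$ in the appropriate direction makes it strictly better than $Q_n$. Thus $c_l$ is within $K\epsilon/n$ of a kink or an endpoint. These points have total length at most $C\epsilon$. Fubini's theorem and a union bound over $l$ give the first claim.

It follows that $\sum_{n\ge2}n^{-1}1\{\eta_n<(\log n)^{-2}\}$ is integrable in $c$, and so is finite almost everywhere. Kronecker's lemma gives the second claim. ∎

### Proof of Lemma 1

First let $m=1$. Take a smooth function $\chi$ that vanishes on $(-\infty,-1/2]$ and equals one on $[0,\infty)$. For $k\ge1$, put $y=ns-k$ and $\nu=ns-\sqrt nz$, and define
$$\pi_k(s,z)=\chi(y)\frac{e^{-\nu}\nu^y}{\Gamma(y+1)},\qquad \pi_0=1-\sum_{k\ge1}\pi_k.$$
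For integer $ns$, this is the law of $(ns-d)^+$. We claim that every partial derivative $\partial$ in $(s,z)$ of order at most three, including order zero, satisfies

$$\sum_{k\ge0}(1+k/\sqrt n)^2\,|\partial\pi_k|\le C.\tag{A.1}$$

Let $1\le k\le ns/2$ and $w=(y-\nu)/\sqrt n=z-k/\sqrt n$. Stirling's formula gives
$$\log(\sqrt n\,\pi_k)=-w^2\,\Theta(y/n,\nu/n)-\tfrac12\log(2\pi y/n)-\varrho(y),$$
where
$$\Theta(\alpha,\alpha')=\int_0^1\frac{(1-\sigma)\,d\sigma}{\alpha'+\sigma(\alpha-\alpha')},$$
and Binet's remainder satisfies $\varrho^{(i)}(y)=O(y^{-i-1})$.

The variable $w$ does not depend on $s$. The arguments $y/n=s-k/n$ and $\nu/n=s-z/\sqrt n$ have bounded derivatives and stay in a compact subset of $(0,\infty)$. Therefore
$$|\partial\pi_k|\le Cn^{-1/2}(1+|w|)^6e^{-\kappa w^2}.$$
These terms contribute $O(1)$ to (A.1).

For $k>ns/2$, only $O(n)$ terms are nonzero. The function $e^{-\nu}\nu^y/\Gamma(y+1)$ increases in $y$ on $[-1/2,ns/2]$, so it is $O(e^{-\kappa n})$ there. Differentiation adds only polynomial factors in $n$. The term $k=0$ is bounded through its definition. This proves (A.1).

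The same formula gives $\sqrt n\,\pi_k-(2\pi s)^{-1/2}e^{-w^2/(2s)}\to0$ for bounded $w$. By dominated convergence of Riemann sums, $n^{-1/2}\sum_kk\pi_k\to\Lambda$ pointwise. The $C^3$ bound and the Arzelà–Ascoli theorem upgrade this to convergence in $C^2$.

For general $m$, set $\Pi\phi=\sum_k\phi(k)\prod_l\pi_{k_l}(s_l,z_l)$. Parts (a) and (c) follow at once. Part (b) follows from (A.1), because $|\phi(k)|\le\sqrt n\prod_l(1+k_l/\sqrt n)^2$. ∎

### Proof of Proposition 2

We carry out backward induction from an arbitrary terminal function $v$ with $v(0)=0$ and $\operatorname{Lip}v\le\theta_0$. We then choose $v$ as a fixed point.

*Step 1: the last period.* Write $x=ns$ and $u=s-z/\sqrt n$. We have $(d-x)^+=(x-d)^+-(x-d)$. Hence, for integer $x$,
$$\mathbb E[g_K+v(\tau_K)]=nR(s)+\sqrt n\,F_n(s,z),$$
where
$$F_n=\sqrt n\,[R(u)-R(s)]+\beta(u)\cdot z-n^{-1/2}\,\mathbb E\big[(\beta(u)+h)\cdot(x-d)^+-v((x-d)^+)\big].$$

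Choose $\mathcal U_K$ so small that all components of $\beta(u)-\nabla R(u')$ and $\nabla R(u')+h$ are at least some $2\kappa_1>0$ for $u,u'\in\mathcal U_K$. Choose $\mathcal X_K$ in its interior, and require $\theta_0\le\kappa_1$. The mean value theorem and $\mathbb E(x-d)^+\ge\sqrt n\,z^+$ give

$$F_n(s,z)\le-\kappa_1|z|\qquad\text{for all }u\in\mathcal U_K.\tag{A.2}$$

Define
$$F(s,z)=(\beta(s)-\nabla R(s))\cdot z-(\beta(s)+h)\cdot\Lambda(s,z).$$
This function has a negative definite Hessian in $z$ and is maximized at $z^*(s)$. Fix a cube $\mathcal Z$ centered at zero that contains all $z^*(s)$ in its interior. Take it so large that $-\kappa_1|z|/2\le F(s,z^*(s))-1$ for $z\notin\mathcal Z$.

Use $\Pi$ to extend $F_n$ to all of $\mathcal X_K\times\mathcal Z$. By Lemma 1,

$$\|F_n-F\|_{C^2}\le n^{-1/2}\|\Pi v\|_{C^2}+o(1)\le C\theta_0+o(1).\tag{A.3}$$

Fix $\theta_0$ so small that, for large $n$, we have $|F_n-F|\le1$ and $F_n$ is uniformly strongly concave in $z$ with an interior maximizer $z_n(s)$. By the implicit function theorem, $z_n$ is bounded in $C^1$ and $F_n(s,z_n(s))$ is bounded in $C^2$. Set
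$$V_K(ns)=nR(s)+\sqrt n\,F_n(s,z_n(s)),\qquad u_K^*(ns)=s-z_n(s)/\sqrt n.$$

On $\mathcal Z$, the difference $F_n(s,z_n)-F_n(s,z)$ is at least $\kappa|z-z_n|^2$. Outside $\mathcal Z$, (A.2) shows that it is at least $\kappa_1|z|/2\ge\kappa|z-z_n|$. Since $\varepsilon=\sqrt n|z-z_n|\le Cn$, both bounds in (5) hold for $j=K$.

*Step 2: earlier periods.* Suppose that

$$V_{j+1}(ns)/n=W_{j+1}(s)+O(n^{-1/2})\quad\text{in }C^2(\mathcal X_{j+1}),\tag{A.4}$$

where $W_{j+1}$ is smooth, with gradient $jh$ and a negative definite Hessian at $\bar x_{j+1}$. This holds for $W_K=R$.

Multiply both functions in (A.4) by a fixed smooth cutoff supported in $\mathcal X_{j+1}$. Then shrink $\mathcal X_{j+1}$ to a box on which the cutoff equals one. Now (A.4) holds on $\mathbb R^m$, and $V_{j+1}$ is $C$-Lipschitz.

For $d\sim\mathrm{Pois}(nu)$ and any $\psi$ with bounded continuous derivatives,
$$\partial_{u_l}\mathbb E\psi(s-d/n)=-\int_0^1\mathbb E\,\partial_l\psi\big(s-(d+\sigma\mathbf e_l)/n\big)\,d\sigma.$$
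Also $\mathbb E|d/n-u|\le Cn^{-1/2}$. Applying the identity up to twice gives, in $C^2$ jointly in $(s,u)$,
$$\frac1n\mathbb E[g_j+V_{j+1}(ns-d)]=R(u)-h\cdot(s-u)+W_{j+1}(s-u)+O(n^{-1/2}).$$

Near $(\bar x_j,\bar u_j)$, the leading term is strongly concave in $u$. Its $u$-gradient at that point is $(j-1)h+h-jh=0$. On suitably small boxes $\mathcal X_j,\mathcal U_j$, it therefore has a smooth interior maximizer $\hat u_j(s)$ and maximum $W_j(s)$. At $\bar x_j$,
$$\nabla W_j=(j-1)h,\qquad \nabla^2W_j=\big[(\nabla^2R)^{-1}+(\nabla^2W_{j+1})^{-1}\big]^{-1},$$
$$\mathrm{Id}-D\hat u_j=(\nabla^2R+\nabla^2W_{j+1})^{-1}\nabla^2R.$$
The Hessian is negative definite and the last matrix is invertible.

Define $V_j$ and $u_j^*$ as the maximum and the maximizer of $\mathbb E[g_j+V_{j+1}(x-d)]$ over $\mathcal U_j$. Strong concavity gives (5). The implicit function theorem gives (b) and (A.4) for index $j$. Finally, cut off $V_1$ in the same way, and take $\mathcal X_1$ so small that $\nabla^2W_1$ is negative definite on it.

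*Step 3: the fixed point.* We have $\nabla W_1(\bar x_1)=0$ and
$$W_1(\bar x_1)=\sum_{j\le K}R(\bar u_j)-\sum_{j=2}^Kh\cdot\bar x_j=\sum_{j\le K}\rho_j.$$
Thus (A.4) gives (c) for small $\delta_0$, with $H=\nabla^2W_1(\bar x_1)$.

Consider the functions $v$ with $v(k)=v([k])$, $v(0)=0$ and $\operatorname{Lip}v\le\theta_0$. They form a compact convex set of finite dimension. The map $v\mapsto V_1(Q+[\cdot])-V_1(Q)$ is continuous. Its values have Lipschitz constant at most $C\delta_0+o(1)$, where $C$ depends only on $W_1$. For small $\delta_0$ it maps the set into itself, and Brouwer's theorem gives a fixed point.

By (6), the fixed point satisfies

$$|v(k)|\le Cn^{-1/2}\big(|k|+|k|^2/\sqrt n\big).\tag{A.5}$$

Lemma 1(b) and (A.3) now give $F_n\to F$ in $C^2$. Hence $z_n\to z^*$ in $C^1$. ∎

### Proof of Lemma 3

Put $N_t^\circ=N_t1_{\{N_t>\delta^3n\}}$. By (2), $\mathbb EN_t^\circ\le Ce^{-\kappa n}$.

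(a) The sum over all $t\le T$ has mean zero. Each omitted term satisfies $|\xi_t|\le C(N_t+\sqrt n)\le C(\delta^3n+N_t^\circ)$. This gives the claim.

(b) Charge the unit cost at the time of sale. This raises total profit by $c\cdot I_T\ge0$.

*Irregular cycles.* Index the periods of a cycle of length $k$ by age. Since $\sum_jI_j=kI_k+\sum_j(j-1)S_j$, its profit is
$$\sum_{j\le k}\big[\mu_j(u_j)\cdot S_j-b\cdot(d_j-S_j)\big]-k\,h\cdot I_k-nf.$$
This is at most $nk\gamma-\Delta+C\sum_jN_j$, where
$$\Delta=nk(\gamma-\gamma_k)+\sum_{j\le k}\Big(n\big[\rho_j-\mu_j(u_j)^+\cdot u_j\big]+\mu_j(u_j)^+\cdot(d_j-S_j)\Big)+k\,h\cdot I_k.$$

For $k\ge K_0$, every term of $\Delta$ is nonnegative. Since $\rho_j=0$ for large $j$, we have $\gamma_k\to0$, and so $\gamma-\gamma_k\ge\kappa$ for $k\ne K$. For $j\le K$, Assumption 1 and compactness give $\rho_j-\mu_j(u)^+\cdot u\ge\kappa|u-\bar u_j|^2$. The margins are also bounded away from zero near $\bar u_j$.

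Thus $\Delta\ge\kappa\delta^2nk$ if any regularity condition other than the noise condition fails. If only the noise condition fails, then $k=K$ and $\sum_jN_j^\circ>\delta^3n$. In both cases, for small $\delta$, the profit is at most
$$nk(\gamma-\kappa\delta^2)+C\delta^{-1}\sum_jN_j^\circ.$$
The same bound holds before the first delivery, where profit is nonpositive. It holds for the cycle cut off at $T$ after adding $Cn$. By Proposition 2(c), $n\gamma\le G/K+C\sqrt n$.

*Regular cycles.* Let $\psi_t(d)=g_j(x_t,u_t,d)+V_{j+1}(\tau_j(x_t,d))$ if period $t$ has age $j\le K$ and $(x_t,u_t)\in n\mathcal X_j\times\mathcal U_j$. Let $\psi_t=0$ otherwise. In a regular cycle the local model agrees with the true one. By telescoping, the profit of regular cycle $i$ is

$$G+\big[V_1(Q+a_i+X_i)-V_1(Q)\big]-v(X_{i+1})+\sum_{t\text{ in cycle }i}(\xi_t-\mathrm{Reg}_t).\tag{A.6}$$

If the cycle is good, the bracket equals $A(X_i,a_i)+v(X_i)$, and $v(X_i)$ cancels against the preceding cycle. Otherwise the bracket is at most $C$, by (6). There remain $O(T_{\rm irr}+1)$ uncancelled terms $v(X_{i+1})$, each of size at most $C\delta^4n$ by (A.5). Part (a) handles the terms $\xi_t$. Summing over all cycles gives (8). ∎

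### Proof of Lemma 4

At the start of cycle $i$, define a virtual stock $\tilde x=Q+a_i+(X_i\wedge\lfloor\delta^2n\rfloor)$. At age $j$, apply $u_j^*$ to the integer point of $n\mathcal X_j$ nearest to $\tilde x$. Then replace $\tilde x$ by $(\tilde x-d_t)^+$.

Let $\Sigma_i=\sqrt n+\sum_{t\text{ in cycle }i}N_t$. If $\Sigma_i\le\delta n$, Proposition 2(b) shows that the virtual stock stays in the boxes and ends with norm at most $C\Sigma_i$. Otherwise it ends with norm at most $Cn\le C\Sigma_i/\delta$. The excess of real over virtual stock cannot increase within a cycle. Hence, for each product $l$,
$$X_{i+1,l}\le(X_{i,l}-\lfloor\delta^2n\rfloor)^++C\delta^{-1}\Sigma_i.$$

By (2), there is a constant $C'$, depending on $\delta$, such that for each small fixed $\theta>0$ and large $n$,
$$\mathbb Ee^{\theta X_{i+1,l}}\le e^{C'\theta^2n}\big(1+e^{-\theta\lfloor\delta^2n\rfloor}\,\mathbb Ee^{\theta X_{i,l}}\big).$$
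Choose $\theta$ with $C'\theta\le\delta^3/(2m)$. Since $X_1=0$, induction gives $\mathbb Ee^{\theta X_{i,l}}\le2e^{\theta\delta^3n/(2m)}$. Therefore $\mathbb P(|X_i|>\delta^3n)\le Ce^{-\kappa n}$ and $\mathbb E|X_i|^2\le Cn^2$, uniformly in $i$.

Suppose that $|X_i|\le\delta^3n$ and that $N_t\le\delta^3n$ throughout cycle $i$. Then virtual and real stock agree, and all deviations from the deterministic cycle are $O(\delta^3n)$. The cycle is regular and has $\varepsilon_t=0$, which proves (a).

On the same event, (A.6) shows that the cycle's profit equals
$$G+A(X_i,a_i)+v(X_i)-v(X_{i+1})+\sum_t\xi_t.$$
Both the profit and this expression have second moments $O(n^2)$. By the Cauchy–Schwarz inequality, their means differ by at most $Ce^{-\kappa n}$. Summing over $i$ proves (b), because $v$ and $\mathbb E|I_T|$ are bounded for fixed $n$. ∎

### Proof of Proposition 3

By (6),
$$A(k,a)\le\frac{C|a|(|k|+\sqrt n)-2\kappa|a|^2}{n}\le C\Big(1+\frac{|k|^2}n\Big)-\frac{\kappa|a|^2}n.$$
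For a good cycle and $t=t_i-1$, inequality (7) gives $|X_i|^2\le C(n+N_t^2+\varepsilon_t^2)$. Period $t$ has age $K$ and $\varepsilon_t\le C\delta n$. Hence (5) gives $\varepsilon_t^2/n\le C\delta\,\mathrm{Reg}_t$. Substituting into (8) and using (2) proves (9).

Now take $Q=\lfloor n\bar x_1\rfloor$. By Lemma 4, $J(Q_n)\ge J(Q)\ge G/K-1$. Apply (9) to the standing order $Q_n$, with a pricing policy of value at least $G/K-2$. For large $T$ we get $\mathbb ET_{\rm irr}\le CT/n$. The expected number of good cycles is then at least $T/(2K)$. Since $a_i=Q_n-Q$ for all $i$, inequality (9) forces $|Q_n-Q|^2\le Cn$.

We may therefore repeat the construction with $Q=Q_n$ and a larger constant $C_0$. Lemmas 3(b) and 4(b), with $a_i=0$, give the last claim. ∎

### Proof of Lemma 5

Run the transitions $P_K$, addition of $Q$, and $P_1,\dots,P_K$, starting from $\bar y$. Let $\bar Y$ and $\bar X$ be the states before and after the last transition. Their laws do not depend on $a$, and
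$$\bar A(a)=\mathbb E\phi_K^a(\bar Y)=\mathbb EA(\bar X,a).$$
Proposition 2(b) gives $\mathbb E|\bar Y-\bar y|\le C\sqrt n$. With (10), this proves the second inequality in (11). As a function of real $a$, $\bar A$ vanishes at zero. By (6), its Hessian lies between $-C\,\mathrm{Id}/n$ and $-\kappa\,\mathrm{Id}/n$.

Let $0<|a|\le M$ and use the policy of Lemma 4 with $a_i=a$. The functions $\phi_j^a$ are bounded by $C|a|$. By Lemma 4(a), (7) and (10), for $i\ge4$,
$$
\begin{aligned}
\mathbb EA(X_i,a)&=\mathbb E\phi_1^a(Q+a+X_{i-1})+O(e^{-\kappa n})\\
&=\mathbb E\phi_0^a(Y_{i-2})+O(n^{-3/2})=\bar A(a)+O(n^{-3/2}).
\end{aligned}
$$
Lemma 4(b) and Proposition 3 give
$$\bar A(a)\le K\,[J(Q_n+a)-J(Q_n)]+C_Mn^{-3/2},$$
which proves (12).

Apply (12) to $a=\pm\mathbf e_l$. The lower bound on the Hessian then gives $|\nabla\bar A(0)|\le C/n$ and $\eta_n\le C$. The remaining claims follow from Taylor's theorem. ∎

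### Proof of the Lower Bound in Theorem 1

Take any pricing policy for the standing order $Q_n$. Let $p_{\max}$ and $u_{\max}$ bound all prices and demand rates. Put
$$k=1+\lceil4(p_{\max}+b_1)/h_1\rceil,\qquad M=2(L+k)u_{\max}.$$

Construct a second policy that charges the same prices on every demand path. It orders one unit less of product 1 whenever an order is due, the stock of that product is at least $Mn$, and no earlier reduction is pending. A reduction is pending until it has been delivered and the two inventories have coincided again.

Let $\iota_t=1$ if the second system ends period $t$ with one unit less, and let $\iota_t=0$ otherwise. Each period with $\iota_t=1$ saves $h_1$. Each reduction causes at most one extra lost sale, which costs at most $h_1k/4$.

By Markov's inequality, demand for product 1 over the $L+k$ periods from the time of a reduction is below $Mn$ with conditional probability at least $1/2$. On this event the reduction produces at least $k$ periods with $\iota_t=1$. The expected gain up to $T$ is therefore at least $\frac{h_1}2\sum_{t\le T}\mathbb E\iota_t-o(T)$.

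Let $k'=K(\lceil Mn/Q_{n,1}\rceil+2)+L$. Since $Q_{n,1}\ge\kappa n$, we have $k'\le CL$. Let $t$ be large, and suppose that product 1 has no demand in the $k'$ periods ending at $t$. Within the first $k'-L$ of them, a reduction is either already pending or is triggered by the accumulating stock. It is delivered by period $t$ and is not cleared, so $\iota_t=1$.

Hence $\mathbb E\iota_t\ge e^{-k'u_{\max}n}$. The second policy improves the first by at least $e^{-CLn}$. Taking the supremum over pricing policies proves the bound. ∎

### Proof of Theorem 2

*Upper bounds.* The bound for $L=0$ follows from Proposition 3.

For $L\ge1$, apply (13) only in period $t_i-1$, where $a_i$ is already known. Then use (14), (11), and (7) for $Y_{i-1}$. Treat price errors and products of deviations as in Step 2 of the proof of Theorem 1. The remaining contribution of good cycle $i$ is at most
$$\frac1n\Big[C|a_i|\Big(1+n^{-1/2}\sum_tN_t\Big)-\kappa|a_i|^2\Big]\le\frac Cn\Big(1+\frac1n\sum_tN_t^2\Big),$$
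where the sums run over the $K+1$ periods before $t_i$. By (2), (8) and Proposition 3, $\mathrm{Gap}_L(n)\le C/n$.

*Two preliminary facts.* Under any policy of Lemma 4, (7) shows that $Y_i/n\to\bar u_K$ in probability, uniformly in $i\ge2$. By Proposition 2(b) and the central limit theorem, $X_{i+1}/\sqrt n$ converges in law, uniformly in $i\ge2$. The limit has independent components distributed as $(z_l^*(\bar u_K)-\sqrt{\bar u_{K,l}}\,Z)^+$, so its support is $\mathbb R_+^m$. For each fixed $w\ge0$, the event
$$\Omega_i=\{|X_i/\sqrt n-w|<1\}$$
therefore has probability at least some $\kappa(w)>0$, for large $n$ and $i\ge3$.

Second, (6) gives

$$A(k,a)=A(0,a)+\frac{a^\top Hk}n+\psi(k),\qquad |\psi(k)|\le C|a|n^{-3/2}\Big(|k|+\frac{|k|^2}{\sqrt n}\Big).\tag{A.7}$$

If $[k]\ne k$, the bound holds because $|k|\ge\delta_0n$ and $|\psi(k)|\le C|a||k|/n$.

*Lower bound for $L=0$.* Take $w=M\mathbf e_1$ and $a_i=-\lfloor\sqrt n\rfloor\mathbf e_1 1_{\Omega_i}$. On $\Omega_i$, (6) and (A.7) give $A(X_i,a_i)\ge|H_{11}|M-C-o(1)$, where $C$ does not depend on $M$. For large $M$ this is at least one. Lemma 4(b) and Proposition 3 give $\mathrm{Gap}_0(n)\ge\kappa$.

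*Lower bound for $1\le L\le K$.* By monotonicity it suffices to take $L=K$. Let $|a|=1$. Apply Lemma 1 to (A.7) and use $z_n\to z^*$. At integer points of $n\mathcal X_K$,
$$\phi_K^a(ns)=A(0,a)+n^{-1/2}\big[a^\top H\ell(s)+o(1)\big],$$
where the error extends to a function that tends to zero in $C^1(\mathcal X_K)$. Lemma 5 gives $|\phi_K^a(\bar y)|\le C/n$.

Let $B$ be the product of the matrices $\mathrm{Id}-D\hat u_j(\bar x_j)$ for $j=K-1,\dots,1$, with $B=\mathrm{Id}$ if $K=1$. It is invertible. Use the policy of Lemma 4 with $a_i=a\,1_{\Omega_{i-1}}$, which has lead time $K$.

On $\Omega_{i-1}$, outside an event of exponentially small probability, Proposition 2(b) gives
$$Y_{i-1}-\bar y=\sqrt n\,Bw+O(\Sigma_{i-1}).$$
Here $\Sigma_{i-1}$ is as in the proof of Lemma 4, and for large $n$ the implied constant does not depend on $w$. Evaluate the expansion of $\phi_K^a$ at a lattice point nearest to $\bar y+\sqrt n\,Bw$, and bound the remaining displacement by (10). This yields
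$$n\,\mathbb EA(X_i,a_i)\ge\mathbb P(\Omega_{i-1})\big[a^\top H\,D\ell(\bar u_K)\,Bw-C\big]-o(1),$$
where $C$ does not depend on $w$.

The matrix $H\,D\ell(\bar u_K)\,B$ has a nonzero entry, say in position $(l,l')$. Choose $w=M\mathbf e_{l'}$ with $M$ large, and choose $a=\pm\mathbf e_l$ with the sign of that entry. The bracket is then at least one. Lemma 4(b) and Proposition 3 give $\mathrm{Gap}_K(n)\ge\kappa/n$. ∎

### Proof of Theorem 3

For a large constant $M$, let $\Omega_t$ be the event that period $t$ has age $K$ and
$$|x_t-nu_t|\le M\sqrt n,\qquad x_{t-1,1}\ge nu_{t-1,1}-M\sqrt n,\qquad u_{t-1,1}\ge1/M.$$
Suppose that $t$ ends a good cycle. Suppose also that $\varepsilon\le\sqrt n$ in the last periods of this cycle and of its predecessor. Then $\Omega_t$ holds, by Proposition 2(b).

The age of period $t$ and the variables $q_t,u_t,x_{t-1},u_{t-1}$ are all $\mathcal F_{t-1}$-measurable. Condition on a history for which the age is $K$ and the last two inequalities hold. Then $\Omega_t$ confines $I_{t-1,1}$ to a known interval of length $2M\sqrt n$.

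Consider the two events
$$d_{t-1,1}\ge nu_{t-1,1}\qquad\text{and}\qquad d_{t-1,1}\le nu_{t-1,1}-(3M+1)\sqrt n.$$
By the central limit theorem, each has conditional probability at least some $\kappa_0>0$. The resulting values of $I_{t-1,1}$ differ by more than $2M\sqrt n$, so one of the two events excludes $\Omega_t$. At most $T/K$ periods have age $K$. Hence
$$\sum_{t\le T}\mathbb P(\Omega_t)\le(1-\kappa_0)T/K.$$

The expected number of good cycles whose last period violates $\Omega_t$ is thus at least $\kappa_0T/K-C(\mathbb ET_{\rm irr}+1)$. Each such cycle, or its predecessor, has $\varepsilon>\sqrt n$ at age $K$. By (5), that period has $\mathrm{Reg}\ge\kappa\sqrt n$, and it is counted at most twice. Therefore
$$\mathbb E\sum_t\mathrm{Reg}_t\ge\kappa\sqrt n\,T-C\sqrt n\,(\mathbb ET_{\rm irr}+1).$$
Substituting into (9) gives $J(\pi)\le J(Q_n)+C-\kappa\sqrt n$, which proves the theorem for large $n$. ∎
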